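# Rank-based inference for Gaussian location-scale mixtures: identifiability from three sites and asymptotic normality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian location-scale mixtures $X(\mathbf s)=S+RW(\mathbf s)$ serve as copula models for spatial extremes. Dell'Oro, Gaetan and Opitz (2026) fit them by simulated minimum distance. They prove consistency for known margins, known Gaussian correlations, a compact parameter space and a parameter assumed to be identifiable. We remove these four conditions by replacing their spatial average with trivariate ranks. Suppose that $R>0$, that there are at least three sites and that the correlation matrix is nonsingular. Whatever the joint law of $(S,R)$, the copula then determines the law of $X$ up to location and scale, and our estimator of that law is strongly consistent. The estimator is asymptotically normal for independent replicates from smooth parametric families with independent $S$ and $R$, provided the parameter is determined, globally and to first order, by the law of $X$ up to location and scale. We verify this for all nine families of that paper, assuming a Matérn correlation, three distinct intersite distances and, in one family, a generalized Pareto shape above $-1$. For known margins and a root-$n$ first step, we also derive the linear expansion of the original estimator.

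## 1. Introduction

Gaussian processes are convenient in spatial statistics, but their joint tails are symmetric and often too light for environmental data. A common remedy is to shift the process by a random location (Krupskii et al., 2018) or to multiply it by a random scale (Huser et al., 2017). The resulting extremal dependence is well understood (Engelke et al., 2019). Inference is harder, because the likelihood is an integral over the latent variables and the model usually describes only the copula of the data.

Dell'Oro, Gaetan and Opitz (2026), hereafter DGO, combine the two constructions and estimate them in two steps. Ratios of differences eliminate $(S,R)$ and give the Gaussian correlations. A Cramér–von Mises distance between observed and simulated spatial averages then gives the law of $(S,R)$. Their Proposition 1 shows that the second step is consistent in probability. It treats the correlations as known and the data as observed on the scale of the mixture. It also assumes compactness and identifiability, the latter being checked for two families. It gives no rate and does not cover the copula case.

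General asymptotic theory exists for simulation estimators (Pakes and Pollard, 1989) and for rank-based distance or moment estimators of copulas (Tsukahara, 2005; Oh and Patton, 2013; Okhrin and Zografos, 2026). It takes identifiability and a nonsingular derivative as hypotheses. For location-scale mixtures these hypotheses are the main difficulty. Univariate Gaussian location-scale mixtures are not identifiable in general (Teicher, 1960; Nguyen and Nguyen, 2026), and passing to the copula discards the margins. The closest result that we know is due to Derumigny and Fermanian (2022). Under regularity conditions, they identify the generator of an elliptical copula by turning its symmetry into a differential equation. This covers regular scale mixtures but does not allow a random location. We also start from a symmetry, namely the rotations about the diagonal, which survive when a random location is added.

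We make three contributions. First, Section 3 determines exactly which mixtures share a copula, for at least three sites, $R>0$ and nonsingular correlations. The variables $S$ and $R$ may be dependent and need have neither moments nor densities. Identification is stable under limits and also holds to first order.

Second, Section 4 gives a simulated minimum distance estimator that uses only ranks. Over this whole nonparametric class, it is strongly consistent for the law of $X$ up to location and scale. The spatial average cannot achieve this (Example 2).

Finally, we prove asymptotic normality in smooth parametric families with independent $S$ and $R$. The conditions concern the mixture rather than its copula, and we verify them for the families of DGO under the restrictions of Corollary 2. We also sharpen the consistency of their own estimator to a linear expansion. Proofs are in the appendices.

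## 2. Notation and definitions

Operations between scalars and vectors, and functions of a real variable, act componentwise. The standard Gaussian distribution function (cdf) is $\Phi$, and $\Rightarrow$ denotes convergence in law.

### 2.1 Models

Fix $m\ge3$ sites. A *model* is a pair $M=(\Sigma,\mu)$, where $\Sigma=(\rho_{jk})$ is a positive definite $m\times m$ correlation matrix and $\mu$ is any probability law on $\mathbb R\times(0,\infty)$. It defines
$$X=S+RW,\qquad (S,R)\sim\mu,\quad W\sim\mathcal N_m(0,\Sigma),$$
with $(S,R)$ independent of $W$. The common marginal cdf is $F$, and the *normalised variogram* is the matrix
$$\Lambda_{jk}=(1-\rho_{jk})/(1-\rho_{12}).$$
Replacing $(S,R)$ by $(\alpha+\beta S,\beta R)$, with $\beta>0$, leaves the copula unchanged. Exactly one such replacement puts the quartiles of $F$ at $\pm1$. We call the result the *standardised* model.

Table 1 recalls the families of DGO. The variables $E_j$ are standard exponential, gamma laws are given by shape and rate, and all variables are independent.

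**Table 1.** Parametric families. All parameters are positive, except that we take $\gamma>-1$ in SM5.

| Family | $S$ | $R$ |
|---|---|---|
| LM1 | $E_1/\lambda_1$ | $1$ |
| LM2 | $E_1/\lambda_1-E_2/\lambda_2$ | $1$ |
| SM1 | $0$ | $\sqrt{2E_3}$ |
| SM2 | $0$ | $\sqrt G$, $G\sim\mathrm{Gamma}(\nu,1)$ |
| SM3 | $0$ | $1/\sqrt G$, $G\sim\mathrm{Gamma}(\nu/2,\nu/2)$ |
| SM4 | $0$ | $\sqrt{2E_3}/G$, $G\sim\mathrm{Gamma}(1/\gamma,1/\gamma)$ |
| SM5 | $0$ | generalized Pareto, scale $1$, shape $\gamma$ |
| LSM1 | $E_1/\lambda_1$ | $\sqrt{2E_3}$ |
| LSM2 | $E_1/\lambda_1-E_2/\lambda_2$ | $\sqrt{2E_3}$ |

### 2.2 Copulas

For a trivariate cdf $H$ with margins $H_j$, let
$$\Psi(H)(u)=H\{H_1^{-1}(u_1),H_2^{-1}(u_2),H_3^{-1}(u_3)\},$$
using left-continuous inverses. For a triple $J$ of sites, $X_J$ has cdf $H_J$ and copula $C_J=\Psi(H_J)$. We collect these as $H_M=(H_J)_J$ and $C_M=(C_J)_J$, and use the Hilbert norm
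$$\|C\|^2=\sum_J\int_{[0,1]^3}C_J(u)^2\,du .$$
Copulas are uniformly Lipschitz, so their convergence in this norm is equivalent to uniform convergence.

## 3. Identifiability from the copula

### 3.1 Results

**Theorem 1.** *Let $M,M_1,M_2,\dots$ be standardised models with $\|C_{M_k}-C_M\|\to0$. Then $\Lambda_k\to\Lambda$ and $X^{(k)}\Rightarrow X$ in $\mathbb R^m$. If moreover $\rho^{(k)}_{12}\to\rho_{12}$, then $\Sigma_k\to\Sigma$ and $\mu_k\Rightarrow\mu$.*

No tightness is assumed, which is why the estimator below needs no compact parameter space. Apart from location and scale, the only ambiguity is that a Gaussian component common to all sites can be moved from $W$ into $S$.

**Corollary 1.** *Two standardised models $M,M'$ with $\rho'_{12}\le\rho_{12}$ have the same copula if and only if, for some $c\in[0,1)$,*
$$\Sigma=(1-c)\Sigma'+c\mathbf 1\mathbf 1^\top,\qquad (S',R')\overset d=(S+\sqrt c\,RZ,\ \sqrt{1-c}\,R),$$
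*where $Z\sim\mathcal N(0,1)$ is independent of $(S,R)$.*

Rates of convergence require a first-order version. Let $M_\varepsilon=(\Sigma_\varepsilon,\mu_\varepsilon)$ be a curve of models that is differentiable at $\varepsilon=0$, with $\mu_\varepsilon$ differentiable in total variation. A dot denotes the derivative at $0$. We call the curve *affine to first order* if $\dot\Lambda=0$ and there are $\alpha,\beta\in\mathbb R$ such that
$$\frac{d}{d\varepsilon}\mathbb E_\varepsilon\psi(X_J)\Big|_{\varepsilon=0}=\mathbb E_0\{(\alpha+\beta X_J)\cdot\nabla\psi(X_J)\}\tag{1}$$
for all triples $J$ and all $\psi\in C_c^\infty(\mathbb R^3)$. This is how the law moves when $X$ is replaced by $X+\varepsilon(\alpha+\beta X)$.

**Theorem 2.** *Along any such differentiable curve, $C_{M_\varepsilon}$ is differentiable at $0$ in the norm $\|\cdot\|$. If $\dot C=0$, the curve is affine to first order.*

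### 3.2 Examples

**Example 1 (Theorem 1 fails for two sites).** Let $Y$ have density proportional to $(1+y_1^2+y_2^2)^{-1-\nu/2}$. It is a rescaled Student vector, hence a Gaussian scale mixture. In the coordinates $t=x_1+x_2$ and $d=x_1-x_2$, the vector $X=\operatorname{arsinh}Y$ has density proportional to
$$(\cosh t)^{-\nu/2}(\cosh d)^{-1-\nu/2}+(\cosh t)^{-1-\nu/2}(\cosh d)^{-\nu/2}.$$
For $a>0$, the function $(\cosh d)^{-a}=\prod_{k\ge1}\{1+d^2/(\pi^2(k-\frac12)^2)\}^{-a}$ is completely monotone in $d^2$. By Bernstein's theorem it is proportional to a Gaussian scale mixture density. Thus $X\overset d=S+R\,(Z,-Z)$ for some $(S,R)$.

Replace $(Z,-Z)$ by Gaussian pairs whose correlation decreases to $-1$. The copulas of these bivariate mixtures converge to that of $Y$. Their standardised margins, however, converge to a law with exponential tails.

**Example 2 (the spatial average is insufficient).** Let $\sigma^2=m^{-2}\mathbf 1^\top\Sigma\mathbf 1<1$. In LSM2 with $\lambda_1=\lambda_2=\lambda$, the average $\bar X$ has characteristic function
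$$(1+p^2/\lambda^2)^{-1}(1+\sigma^2p^2)^{-1}.$$
Let $X'$ follow the same family, with the same $\Sigma$ and with $\lambda'=1/(\sigma^2\lambda)$. Then the averages of $X$ and $X'/(\sigma\lambda)$ have the same law, and so do their ratios of differences.

If $\lambda<1$, then $\lambda'>1$. By the classification in DGO, $X$ is asymptotically dependent and $X'$ is asymptotically independent. Once the overall scale is free, neither step of their method separates the two.

## 4. Inference

### 4.1 The estimator

Let $X_1,\dots,X_n$ be replicates from a model $M_0$. We observe them after an unknown strictly increasing transformation at each site. Let $V_b\sim\mathrm U([0,1]^2)$ and $Z_b\sim\mathcal N_m(0,I)$, $b\ge1$, be independent of each other and of the data. The same draws are used for every candidate model. Their number $B=B_n$ tends to infinity at an arbitrary rate.

**Algorithm 1.**

1. Apply $\Psi$ to the trivariate empirical cdfs of the data. The result, $\hat C_n$, depends only on ranks.
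2. For a candidate $M$, form a simulated cdf $\hat H_{B,M}$ by one of two schemes.
   - (I) If $S$ and $R$ are independent, take the empirical cdf of $F_S^{-1}(V_{b1})+F_R^{-1}(V_{b2})\Sigma^{1/2}Z_b$, $b\le B$.
   - (II) For any $\mu$, take $\hat H_{B,M}(x)=B^{-1}\sum_{b\le B}\mu\{(s,r):s+r\Sigma^{1/2}Z_b\le x\}$.
3. Apply $\Psi$ to the trivariate margins of $\hat H_{B,M}$ to obtain $\hat C_{B,M}$.
4. Return a model $\hat M$ that minimises $\|\hat C_n-\hat C_{B,M}\|$ over a set $\mathcal M_n$, to within $1/n$.

Under (I), and under (II) with finitely supported $\mu$, the criterion needs no numerical integration. Indeed, its square is a finite sum of multiples of $\int1\{u\ge a,u\ge b\}\,du=\prod_j\{1-\max(a_j,b_j)\}$.

### 4.2 Consistency

**Theorem 3.** *Let $(X_i)$ be stationary and ergodic, and let $\mathcal M_n$ be any sets of models with $\inf_{M\in\mathcal M_n}\|C_M-C_{M_0}\|\to0$. Use scheme (II), or scheme (I) if $S$ and $R$ are independent throughout $\mathcal M_n$. Then, almost surely, $\|C_{\hat M}-C_{M_0}\|\to0$, $\hat\Lambda\to\Lambda_0$, and the standardised law of $X$ under $\hat M$ converges weakly to that under $M_0$.*

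For example, $\mathcal M_n$ may contain all models, or all models whose mixing law has at most $n$ atoms. If the correlations lie in a family in which $\Sigma$ is a continuous function of $\Lambda$, Theorem 1 also gives consistency for $\Sigma$ and for the standardised mixing law. Appendix D.1 shows that the Matérn family has this property whenever there are three distinct intersite distances.

### 4.3 Asymptotic normality

Let $\mathcal M_n=\{M_\theta:\theta\in\Theta\}$, where $\Theta\subset\mathbb R^p$ need not be compact and $M_0=M_{\theta_0}$. Consider the following conditions.

- **(A1)** $S$ and $R$ are independent under each $\theta$. The point $\theta_0$ is interior, and $\theta\mapsto(\Sigma_\theta,\mu_\theta)$ is continuously differentiable near it, with the total variation norm for $\mu_\theta$.
- **(A2)** If the standardised law of $X$ under $\theta_k$ converges to that under $\theta_0$, then $\theta_k\to\theta_0$.
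- **(A3)** No curve $M_{\theta_0+\varepsilon e}$ with $e\ne0$ is affine to first order.

Conditions (A2) and (A3) are the usual identification conditions for data whose margins are known up to location and scale. Theorems 1 and 2 show that the same conditions suffice when the margins are completely unknown.

For a function $h$ on $[0,1]^3$, let $h_j$ be $h$ with all arguments but the $j$th set to $1$. At a copula $C$, define
$$\Psi'h(u)=h(u)-\sum_{j=1}^3\partial_jC(u)\,h_j(u_j).$$
We apply this to each triple of $C_{\theta_0}$. Let $\dot C$ be the derivative of $\theta\mapsto C_\theta$ at $\theta_0$, let $\dot C^*$ be its adjoint, and put $\delta_n=(1/n+1/B)^{1/2}$. Estimators are taken to be measurable.

**Theorem 4.** *Let the replicates be independent, use scheme (I), and assume (A1)–(A3). Then $\dot C$ is injective, $\hat\theta\to\theta_0$ almost surely, and*
$$\delta_n^{-1}(\hat\theta-\theta_0)\Rightarrow\mathcal N_p(0,\Omega).$$
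*The matrix $\Omega$ is positive definite. It is the covariance matrix of the bounded vector*
$$\iota(X)=(\dot C^*\dot C)^{-1}\dot C^*\,\Psi'\big(1\{F(X_J)\le\cdot\,\}\big)_J .$$

Simulation therefore multiplies the asymptotic variance by $1+n/B$.

**Corollary 2.** *Take any family in Table 1, with a Matérn correlation of unknown range $\varphi>0$ and smoothness $\eta>0$. Suppose that the sites are distinct and have at least three distinct intersite distances. Then (A1)–(A3), and hence Theorem 4, hold at every point of the full parameter space.*

### 4.4 The original criterion

Suppose now that the $X_i$ are independent and observed directly, and let $\theta$ denote only the parameter of $\mu$. The average $\bar X$ has the cdf $G_{\theta,\sigma}$ of $S+\sigma RZ$, with $\sigma$ as in Example 2. Write $G_0=G_{\theta_0,\sigma_0}$, and let $\dot G$ and $\partial_\sigma G$ be the derivatives in $\theta$ and $\sigma$ at that point.

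Let $\hat G_n$ be the empirical cdf of the averages. Let $\hat G_{B,\theta,\sigma}$ be simulated as in scheme (I), and let $\hat\sigma$ be a first-step estimate. The criterion of DGO is
$$T(\theta)=\frac1n\sum_{i=1}^n\Big\{\frac{i-1/2}{n}-\hat G_{B,\theta,\hat\sigma}(\bar X_{(i)})\Big\}^2 .$$
Let $\tilde\theta$ minimise $T^{1/2}$ to within $1/n$.

**Proposition 1.** *Assume (A1), that $G_{\theta_k,\sigma_0}\to G_0$ implies $\theta_k\to\theta_0$, and that $I=\int\dot G\dot G^\top dG_0$ is invertible. These three conditions hold for every family in Table 1 that has a mixing parameter. If $\hat\sigma-\sigma_0=O_p(n^{-1/2})$, then*
$$\tilde\theta-\theta_0=I^{-1}\int\dot G\,\big\{\hat G_n-\hat G_{B,\theta_0,\sigma_0}-(\hat\sigma-\sigma_0)\,\partial_\sigma G\big\}\,dG_0+o_p(\delta_n).$$
*In particular, $\sqrt n(\tilde\theta-\theta_0)$ is asymptotically normal if $n/B$ has a finite limit and $\hat\sigma$ is asymptotically linear with a square-integrable influence function.*

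## 5. Conclusions

At three or more sites, the copula of a nonsingular Gaussian location-scale mixture determines its law up to location and scale. This holds for arbitrary mixing laws, under limits and to first order. It gives nonparametric consistency from ranks and, under (A1)–(A3), asymptotic normality.

We have not studied efficiency, finite-sample performance or nonparametric rates. The nested algorithm that DGO use for copula data differs from both estimators treated here, and our results do not establish its consistency.

## Appendix A. Proof of Theorem 1

### A.1 Preliminaries

**Densities.** Restricting $\mu$ to a compact set of positive mass shows that $X$ and its subvectors have densities bounded away from zero on compact sets. Write $f_1$ for the marginal density, and note that $F^{-1}$ is locally Lipschitz.

The density $f$ of a triple is smooth off the diagonal $\Delta=\mathbb R\mathbf 1$. Indeed, for any Schwartz function $\phi$, the derivatives of order $k$ of $x\mapsto r^{-3}\phi\{(x-s)/r\}$ are bounded by $c_k\operatorname{dist}(x,\Delta)^{-3-k}$, uniformly in $(s,r)$.

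**Orderings.** Regard the $W_j$ as linearly independent unit vectors in $L^2$. Let $\vartheta_1,\vartheta_2,\vartheta_3$ be the angles of the triangle $W_1W_2W_3$. The Gaussian orthant formula and the law of sines give
$$\Pr(X_1<X_2,\,X_1<X_3)=\frac{\pi-\vartheta_1}{2\pi},\qquad \frac{\Lambda_{13}}{\Lambda_{12}}=\frac{\sin^2\vartheta_2}{\sin^2\vartheta_3},\tag{2}$$
and likewise for all triples. Since the margins are equal, these probabilities depend only on the copulas. By (2), $\Lambda$ is a smooth function of them.

**Rotations.** The projection $W_0$ of the origin onto the plane of the triangle is its circumcentre. Hence
$$W_j=W_0+c\operatorname{Re}\{(Z_1+iZ_2)\bar\xi_j\},$$
where $c>0$, the variables $W_0,Z_1,Z_2$ are independent, $Z_1,Z_2$ are standard Gaussian, and the $\xi_j$ are distinct complex numbers of modulus one. The $\xi_j$ can be chosen as continuous functions of the angles, with $\xi_1\xi_2\xi_3=1$.

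Introduce linear coordinates $(t,z)\in\mathbb R\times\mathbb C$ on $\mathbb R^3$ by
$$x_j=t+\operatorname{Re}(z\bar\xi_j),\qquad z=re^{i\omega}.$$
The law of $(X_1,X_2,X_3)$ is invariant under $O_\tau:(t,z)\mapsto(t,e^{i\tau}z)$. Thus $\omega$ is uniform and independent of $(t,r)$. Write $O_\tau=e^{\tau A}$, so that $A\mathbf 1=0$, $A\bar\xi=i\bar\xi$ and $A\xi=-i\xi$.

The triangle is equilateral exactly when $d=\xi_1+\xi_2+\xi_3$ vanishes. In that case $O=O_\pi=\frac23\mathbf 1\mathbf 1^\top-I$ is symmetric and orthogonal. For smooth $g:\mathbb R\to\mathbb R$ we then have
$$g(Ox)=Og(x)\ \text{ for all }x\quad\Longrightarrow\quad g\text{ is affine}.\tag{3}$$
Indeed, $O$ has no zero entry, so differentiation gives $g'(x_1)=g'\{(Ox)_1\}=g'(x_2)$.

**Lemma 1.** *Let $G^{(k)}\Rightarrow G$ be centred Gaussian pairs, where $G$ has equal variances and $G_1-G_2$ is nondegenerate. Let $(T_k,D_k)$ and $(T,D)$ be independent of these pairs, with $D_k,D\ge0$. If $T_k+D_kG^{(k)}\Rightarrow T+DG$, then $(T_k,D_k)\Rightarrow(T,D)$.*

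*Proof.* Taking the difference of the two coordinates shows that $D_k$ is tight, and then so is $T_k$. It remains to show that the law of $T+DG$ determines that of $(T,D)$. The mean and the difference of its coordinates have characteristic function
$$\mathbb E\exp\{ipT-D^2(c_1p^2+c_2q^2)\},\qquad c_2>0 .$$
For fixed $p$, uniqueness of Laplace transforms in $q^2$ determines the measure $\mathbb E(e^{ipT};D\in\cdot\,)$. These measures determine the law of $(T,D)$. ∎

### A.2 A computation near the diagonal

In Sections A.2 and A.3, $X$ denotes the first three coordinates.

**Lemma 2.** *Suppose that $d\neq0$. Let $K$ and $\kappa$ be smooth, with $K(x,y)=\kappa(x)(y-x)^2+O(|y-x|^3)$ locally uniformly. Put $w_j(x)=\sum_kA_{jk}K(x_j,x_k)$. If $\mathbb E\{w(X)\cdot\nabla\psi(X)\}=0$ for all $\psi\in C_c^\infty(\mathbb R^3)$, then $\kappa\equiv0$.*

*Proof.* We have $w=\kappa(t)b+O(r^3)$, where $b_j=\sum_kA_{jk}(x_k-x_j)^2$. With componentwise products,
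$$b=A(x^2)-2x\,(Ax)=\tfrac12\operatorname{Re}\{\bar z^2(A+2i)\xi^2\}.$$
The $\xi_j$ are the roots of $\xi^3-d\xi^2+\bar d\xi-1$, so $\xi^2=d\xi-\bar d\,\mathbf 1+\bar\xi$. Therefore $(A+2i)\xi^2=id\xi-2i\bar d\,\mathbf 1+3i\bar\xi$.

It follows that the $t$-component of $b$ is $O(r^2)$ and its $z$-component is $\frac i2(3\bar z^2-\bar dz^2)$. With $\omega_0=\arg d$, the coefficients of $\partial_r$ and $\partial_\omega$ in $b\cdot\nabla$ are
$$b^r=\tfrac{r^2}2\{3\sin3\omega+|d|\sin(\omega-\omega_0)\},\qquad b^\omega=\tfrac r2\{3\cos3\omega-|d|\cos(\omega-\omega_0)\}.$$
Let $\Xi(\omega)=|d|\sin3\omega-3\sin(\omega-\omega_0)$. Over $\omega$, the product $b^r\Xi$ has mean $0$, while $b^\omega\Xi'$ has mean $3|d|r$.

Suppose that $\kappa$ has constant sign and is bounded away from zero on a bounded open interval $I$. Take a nonzero $\zeta\ge0$ in $C_c^\infty(I\times(1,2))$. Put $\zeta_\varepsilon=\zeta(t,r/\varepsilon)$ and $\psi=\zeta_\varepsilon^3\,\Xi(\omega)$. Then $\partial_t\psi=O(\zeta_\varepsilon^2)$ and $|\nabla\psi|=O(\zeta_\varepsilon^2/\varepsilon)$. Averaging first over $\omega$ gives
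$$0=3|d|\,\mathbb E\{\kappa(t)\,r\,\zeta_\varepsilon^3\}+O(\varepsilon^2\,\mathbb E\zeta_\varepsilon^2).$$
By Hölder's inequality, $\mathbb E\zeta_\varepsilon^3\le c\,\varepsilon(\mathbb E\zeta_\varepsilon^3)^{2/3}$, so $\mathbb E\zeta_\varepsilon^3=O(\varepsilon^3)$. But $f$ is bounded below on compact sets, so $\mathbb E\zeta_\varepsilon^3\ge c'\varepsilon^2$. This is a contradiction as $\varepsilon\to0$. ∎

### A.3 Rigidity

**Lemma 3.** *Let $h:\mathbb R\to\mathbb R$ be nondecreasing and nonconstant. If the law of $Y=h(X)$ is invariant under every $O_\tau$, then $h$ is affine.*

*Proof. Step 1: $h$ is a homeomorphism of $\mathbb R$.* Invariance gives $\Pr(Y_1=Y_2\ne Y_3)=0$. Since $f>0$, the function $h$ is not constant on any interval, and so $Y\notin\Delta$ almost surely.

Given the coordinates $(t,r)$ of $Y$, the variable $Y_1$ has the arcsine density on $(t-r,t+r)$, and $Y_2,Y_3\in[t-r,t+r]$. Thus $Y_1$ has a density that is positive wherever $\Pr(Y_2<y<Y_3)>0$, that is, on $I=(\inf h,\sup h)$. Hence $h$ has no jumps.

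The support $\bar I^3$ of $Y$ is invariant. Suppose that $y^*=\sup I$ is finite. Since $\xi_1\ne\xi_2$, the first two coordinates cannot both be maximal at the same point of an orbit off $\Delta$. The orbit of $(y^*,y^*,y)$, with $y\in I$, would therefore leave $\bar I^3$. The same applies to $\inf I$, so $I=\mathbb R$.

*Step 2: $h$ is smooth.* We use averaging, a standard device for functional equations (Járai, 2005). Let $g=h^{-1}$. Since $F\circ g$ is the cdf of $Y_1$, the function $g$ is locally absolutely continuous, with $g'>0$ almost everywhere.

Put $\ell=\log g'$ and $L(y)=\log f\{g(y)\}$, which is continuous off $\Delta$. Invariance of the density of $Y$ gives, almost everywhere,
$$\ell(y_1)=-\ell(y_2)-\ell(y_3)+\sum_{j=1}^3\ell\{(O_\tau y)_j\}+L(O_\tau y)-L(y).\tag{4}$$
Choose $\tau$ with $e^{i\tau}\bar\xi_j\ne\bar\xi_1$ for every $j$. Each of the five arguments of $\ell$ on the right then depends nontrivially on $(y_2,y_3)$.

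Let $y_1$ range over a bounded interval, and let $(y_2,y_3)$ be uniform on $Q=[0,1]\times[2,3]$. The terms in $L$ are bounded, and the five arguments have uniformly bounded densities and supports. Hence there is an $N$, independent of $y_1$, such that with positive probability $|\ell|\le N$ at all five arguments. By (4), $\ell$ is locally essentially bounded.

Now integrate (4) against a smooth probability density supported in $Q$. The five terms become constants or convolutions of $\ell$ with test functions, so they are smooth in $y_1$. If $g\in C^k$, the terms in $L$ are $C^k$. Then $\ell$ has a $C^k$ version and $g\in C^{k+1}$. By induction from $k=0$, the function $h$ is smooth, with $h'>0$.

*Step 3: the case $d\ne0$.* Invariance gives $\mathbb E\{AY\cdot\nabla(\psi\circ g)(Y)\}=0$ and $\mathbb E\{AX\cdot\nabla\psi(X)\}=0$ for every test function $\psi$. Subtracting, and using $A\mathbf 1=0$, we obtain the hypothesis of Lemma 2 with
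$$K(x,y)=\frac{h(y)-h(x)}{h'(x)}-(y-x),\qquad\kappa=\frac{h''}{2h'}.$$
Thus $h''=0$.

*Step 4: the case $d=0$.* McCann (1995) proved, without moment conditions, that two gradients of convex functions which transport the same absolutely continuous law to the same target agree almost surely. Both $x\mapsto h(x)$ and $x\mapsto Oh(Ox)$ are such gradients, and both transport the law of $X$ to that of $Y$. They are continuous and $f>0$, so they agree everywhere. Now (3) applies. ∎

### A.4 Completion of the proof

The probabilities in (2) converge, because the events have null boundaries. Hence $\Lambda_k\to\Lambda$, and the rotations $O^{(k)}_\tau$ of the first triple converge to $O_\tau$.

The increasing functions $h_k=F_k^{-1}\circ F$ fix $\pm1$. By Skorokhod's theorem, we can represent the first three coordinates of $X^{(k)}$ as $Y^{(k)}=h_k(\tilde X^{(k)})$, where $\tilde X^{(k)}\to\tilde X$ almost surely and $\tilde X\overset d=(X_1,X_2,X_3)$. By Helly's theorem, every subsequence has a further one along which $h_k\to h$ pointwise, with $h:\mathbb R\to[-\infty,\infty]$ nondecreasing. Since $h$ has only countably many discontinuities, $Y^{(k)}\to h(\tilde X)$ almost surely.

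Suppose that $h$ is infinite somewhere, and hence on a half-line. With positive probability, $|\tilde X_1|,|\tilde X_2|<1$ and $|h(\tilde X_3)|=\infty$. On this event,
$$(Y^{(k)}_2-Y^{(k)}_1)/(Y^{(k)}_3-Y^{(k)}_1)\to0 .$$
As in the first step of DGO, the law of this ratio does not depend on $\mu_k$. It converges to the atomless law of $(W_2-W_1)/(W_3-W_1)$, which is a contradiction.

Thus $h$ is finite, and the law of $h(\tilde X)$ is invariant under every $O_\tau$. By Lemma 3, $h$ is affine. It fixes $\pm1$, so it is the identity. Therefore $(X_1^{(k)},X_2^{(k)})\Rightarrow(X_1,X_2)$ along the full sequence.

We now pass to all $m$ coordinates. The linear system $\Lambda a=c\mathbf 1$, $\mathbf 1^\top a=1$ in $(a,c)$ is nonsingular, because $\Lambda$ is negative definite on contrasts. For its solution, $\Sigma a$ is a multiple of $\mathbf 1$. Hence $a^\top W$ is independent of
$$G=(W-a^\top W)/\sqrt{1-\rho_{12}},$$
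whose covariance matrix $c\mathbf 1\mathbf 1^\top-\Lambda$ is a continuous function of $\Lambda$.

We have $X=T+DG$, where $(T,D)=(S+Ra^\top W,\,R\sqrt{1-\rho_{12}})$ is independent of $G$, and similarly for $X^{(k)}$. Since $G^{(k)}\Rightarrow G$, Lemma 1 gives $(T_k,D_k)\Rightarrow(T,D)$, and so $X^{(k)}\Rightarrow X$.

If $\rho_{12}^{(k)}\to\rho_{12}$, then $\Sigma_k\to\Sigma$. Lemma 1, applied to $(W_1,W_2)$, then gives $\mu_k\Rightarrow\mu$. ∎

*Proof of Corollary 1.* If the copulas agree, Theorem 1 gives $\Lambda=\Lambda'$ and $X\overset d=X'$. The first equality is the stated relation between $\Sigma$ and $\Sigma'$. Under that relation,
$$X\overset d=(S+\sqrt c\,RZ)+\sqrt{1-c}\,RW',$$
so Lemma 1 identifies the law of $(S',R')$. The same identity proves the converse. ∎

## Appendix B. Proof of Theorem 2

We first record two properties of $\Psi$. As in Bücher et al. (2014), working in $L^2$ avoids the usual continuity assumptions on the partial derivatives of the copula.

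**Lemma 4.** *Let $C$ be any trivariate copula, and let $H,H_k$ be cdfs on $[0,1]^3$.*

*(a) $\|\Psi(H)-C\|_\infty\le4\|H-C\|_\infty$.*

*(b) If $\varepsilon_k\to0$ and $(H_k-C)/\varepsilon_k\to h$ uniformly, with $h$ continuous, then $\{\Psi(H_k)-C\}/\varepsilon_k\to\Psi'h$ in $L^2$.*

*Proof.* For $v=H_j^{-1}(u)$ we have $H_j(v-)\le u\le H_j(v)$, so $|v-u|\le\|H-C\|_\infty$. Since $C$ is 1-Lipschitz in each argument, (a) follows.

In (b), the same inequalities give $\{H_{kj}^{-1}(u)-u\}/\varepsilon_k\to-h_j(u)$ for $0<u<1$. The claimed limit therefore holds at every interior point where $C$ is differentiable, which is almost everywhere by Rademacher's theorem. By (a), the convergence is dominated. ∎

The lemma applies to cdfs on $\mathbb R^3$ after composition with $F^{-1}$, which does not change $\Psi$.

*Step 1: a transport equation.* The mixture density is a bounded bilinear function of the Gaussian density, in $L^1$, and of the mixing measure, in total variation. It is therefore differentiable in $L^1$ along the curve, and the cdfs are differentiable uniformly. Moreover $\dot F(\pm\infty)=0$, and $\dot f$ is smooth off $\Delta$ by Section A.1. Lemma 4(b) shows that $\dot C$ exists.

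Suppose that $\dot C=0$, and put $g=-\dot F/f_1$. This function is locally bounded and is the same for all triples. Fix a triple, again denoted by $X$, with cdf $H$ and copula $C$. Almost everywhere $\partial_jH(x)=\partial_jC\{F(x)\}f_1(x_j)$, so Lemma 4(b) gives $\dot H(x)=-\sum_jg(x_j)\partial_jH(x)$. Applying $\partial_1\partial_2\partial_3$ in the sense of distributions yields
$$\int\dot f\,\psi=\mathbb E\{g(X)\cdot\nabla\psi(X)\},\qquad\psi\in C_c^\infty(\mathbb R^3).\tag{5}$$
We must show that $\dot\Lambda=0$ and that $g$ is affine.

*Step 2: $g$ is smooth.* In (5), take $\psi=\psi_1(x_1)\zeta(x_2,x_3)/f(x)$, where $\psi_1\in C_c^\infty(\mathbb R)$ and $\zeta$ is a smooth probability density supported in $Q$. We obtain $g'+b_1g=b_2$ in the sense of distributions, where
$$b_1=\int_Q\zeta\,\partial_1\log f,\qquad b_2=\int_Q\Big\{\sum_{j=2,3}g(x_j)(\partial_j\zeta-\zeta\,\partial_j\log f)-\zeta\dot f/f\Big\}.$$
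Both are smooth functions of $x_1$, so $g$ has a smooth version.

*Step 3: $\dot\Lambda=0$.* Let $\zeta_N(x)=\zeta_1(x/N)$, where $\zeta_1\ge0$ is smooth and radial, equals $1$ for $|x|\le1$ and vanishes for $|x|\ge2$. Since $|g|f_1=|\dot F|$,
$$\mathbb E\{|g(X)|\,|\nabla\zeta_N(X)|\}\le\frac cN\int_{-2N}^{2N}|\dot F|\to0 .\tag{6}$$
In (5), take $\psi=\zeta_N\,\Phi\{(x_2-x_1)/\delta\}\,\Phi\{(x_3-x_1)/\delta\}$. The terms that come from differentiating $\Phi$ contain the factor
$$\delta^{-1}\{g(x_j)-g(x_1)\}\,\Phi'\{(x_j-x_1)/\delta\}.$$
On compact sets this factor is uniformly bounded, and it tends to zero as $\delta\to0$.

Let $\delta\to0$ and then $N\to\infty$. By (6), the integral of $\dot f$ over $\{x_1<x_2,x_1<x_3\}$ vanishes. The same holds for every probability in (2), so $\dot\Lambda=0$.

Consequently the curve $(\Sigma+\varepsilon\dot\Sigma,\mu_\varepsilon)$ has constant $\Lambda$. It has the same $\dot f$ as the original curve, so $\dot f$ is invariant under every $O_\tau$.

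*Step 4: the case $d\ne0$.* Write $L_A\psi=Ax\cdot\nabla\psi$ and $L_g\psi=g(x)\cdot\nabla\psi$. Invariance of $f$ gives $\mathbb EL_AL_g\psi=0$. Invariance of $\dot f$, together with (5), gives $\mathbb EL_gL_A\psi=0$. The commutator $L_gL_A-L_AL_g$ equals $w\cdot\nabla$, with $w$ as in Lemma 2 for
$$K(x,y)=g(y)-g(x)-g'(x)(y-x).$$
Hence $g''=0$.

*Step 5: the case $d=0$.* Let $P(x)=\sum_j\int_0^{x_j}g$ and $q=P-P\circ O$, so that $\nabla q(x)=g(x)-Og(Ox)$. Apply (5) to $\psi$ and to $\psi\circ O$. By invariance, $\mathbb E\{\nabla q\cdot\nabla\psi\}=0$. With $\psi=\zeta_N\arctan q$, this and (6) give
$$\mathbb E\Big\{\zeta_N\frac{|\nabla q|^2}{1+q^2}\Big\}\le\pi\,\mathbb E\{|g(X)|\,|\nabla\zeta_N(X)|\}\to0 .$$
Thus $\nabla q=0$, and $g$ is affine by (3). In both cases, (5) becomes (1). ∎

## Appendix C. Asymptotics of the estimators

We use two standard facts about uniformly bounded classes of functions (van der Vaart and Wellner, 1996, Theorems 2.4.1 and 2.5.6). Finite $L^1$ bracketing numbers imply the uniform strong law. Bracketing numbers that grow polynomially imply the Donsker property.

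### C.1 Simulation error

**Lemma 5.** *Consider the indicators $1\{F_S^{-1}(V_1)+F_R^{-1}(V_2)a^\top Z\le x\}$, where $V\sim\mathrm U([0,1]^2)$ and $Z\sim\mathcal N_m(0,I)$ are independent, $x\in\mathbb R$, and $a$ lies in a compact subset of $\mathbb R^m\setminus\{0\}$.*

*(a) Over all laws of $S$ and of $R>0$, their $L^1$ bracketing numbers are finite.*

*(b) Under (A1), for $\theta$ near $\theta_0$, these numbers grow polynomially. The indicators are then $L^1$-continuous in $(\theta,a)$, uniformly in $x$.*

*The same holds for products of three such indicators.*

*Proof.* Fix $N$, and choose $a_0$ from a finite net with $|a-a_0|\le1/N$. Let $\Phi_0$ be the cdf of $a_0^\top Z$. The indicator equals $1\{\Phi_0(a^\top Z)\le q(V)\}$, where
$$q(v)=\Phi_0\big[\{x-F_S^{-1}(v_1)\}/F_R^{-1}(v_2)\big].$$
Both $\max(q,\frac12)$ and $\min(q,\frac12)$ are monotone in each coordinate.

Divide $[0,1]^2$ into $N^2$ equal cells. For a coordinatewise monotone function with values in $[0,1]$, the oscillations over all $3\times3$ blocks of cells sum to $O(N)$, by telescoping along diagonals. Hence there are functions $q_\pm$, constant on cells and with values in $\{0,1/N,\dots,1\}$, such that $\int(q_+-q_-)=O(1/N)$ and
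$$q_-(v)\le q(v')\le q_+(v)\quad\text{whenever }|v-v'|_\infty\le1/N .$$
Within $2/N$ of the boundary we take $q_-=0$ and $q_+=1$.

The indicator lies between the two functions $1\{\Phi_0(a_0^\top Z\pm|Z|/N)\le q_\mp(V)\}$. Their means differ by $O(N^{-1/2})$, since $\Phi_0$ is Lipschitz, $\Phi_0(a_0^\top Z)$ is uniform and $\Pr(|Z|>N^{1/2})=O(1/N)$. There are finitely many such brackets, which proves (a).

For (b), cover a neighbourhood of $\theta_0$ by $O(N^p)$ balls on which $F_S$ and $F_R$ are uniformly within $1/N$ of their values at the centre. On such a ball, each quantile of level $v$ lies between the quantiles of levels $v\pm1/N$ at the centre. The function $(x-s)/r$ takes its extremes over a rectangle at the corners. For fixed $x$, the bracket built at the centre therefore serves the whole ball. This proves the continuity claim.

Finally, $q$ increases with $x$, and $\int q=\Pr(S+Ra_0^\top Z\le x)$. For $x$ between two consecutive quantiles of levels $j/N$ of this law, use $q_-$ at the lower quantile and $q_+$ at the upper one. This gives $O(N^{p+m+1})$ brackets of size $O(N^{-1/2})$. Products are bracketed by products. ∎

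### C.2 Proof of Theorem 3

By the ergodic theorem and continuity of $H_{M_0}$, the empirical cdfs $\hat H_n$ of the $X_i$ converge uniformly, almost surely. Also $\sup_M\|\hat H_{B,M}-H_M\|_\infty\to0$ almost surely, on every triple. Under scheme (I), this follows from Lemma 5(a). Under scheme (II), the supremum is at most the largest empirical error of the $Z_b$ over intersections of three half-spaces, which form a Vapnik–Chervonenkis class.

By Lemma 4(a), both statements carry over to the copulas. The triangle inequality then gives
$$\|C_{\hat M}-C_{M_0}\|\le\inf_{\mathcal M_n}\|C_M-C_{M_0}\|+2\|\hat C_n-C_{M_0}\|+2\sup_{\mathcal M_n}\|\hat C_{B,M}-C_M\|+\frac1n\to0 .$$
Apply Theorem 1 along each sample path. ∎

### C.3 Proof of Theorem 4

Theorem 3 and (A2) give strong consistency. Lemma 4(b) shows that $\theta\mapsto C_\theta$ is differentiable at $\theta_0$. By Theorem 2 and (A3), $\dot C$ is injective, so $\|C_\theta-C_{\theta_0}\|\ge c|\theta-\theta_0|$ near $\theta_0$. The remaining argument follows Pollard (1980) and Pakes and Pollard (1989).

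By Lemmas 4(a) and 5(b), $\|\hat C_{B,\theta}-C_\theta\|=O_p(B^{-1/2})$ uniformly near $\theta_0$. Likewise $\|\hat C_n-C_{\theta_0}\|=O_p(n^{-1/2})$. Comparing the criterion at $\hat\theta$ and at $\theta_0$ gives $\hat e:=\hat\theta-\theta_0=O_p(\delta_n)$.

For any random $e=O_p(\delta_n)$, Lemma 5(b) and asymptotic equicontinuity give, uniformly,
$$\hat H_{B,\theta_0+e}=\hat H_{B,\theta_0}+\dot He+o_p(\delta_n).$$
Pass to the uniform scale. After division by $\delta_n$, the deviations of $\hat H_n$ and $\hat H_{B,\theta_0+e}$ from $H_{\theta_0}$ are asymptotically tight, with continuous limits. Lemma 4(b) and the delta method, applied along subsequences, yield
$$\hat C_n-\hat C_{B,\theta_0+e}=N_n-\dot Ce+o_p(\delta_n),\qquad N_n=\Psi'\{(\hat H_n-\hat H_{B,\theta_0})\circ F^{-1}\}.$$

Let $e_n=(\dot C^*\dot C)^{-1}\dot C^*N_n$. Comparing the criterion at $\hat e$ and at $e_n$, and using Pythagoras' theorem, we get
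$$\|\dot C(\hat e-e_n)\|^2=\|N_n-\dot C\hat e\|^2-\|N_n-\dot Ce_n\|^2\le o_p(\delta_n^2).\tag{7}$$
The vector $e_n$ is the mean of $\iota$ over the $n$ replicates, minus its mean over $B$ independent draws from the same law. The central limit theorem gives $e_n/\delta_n\Rightarrow\mathcal N_p(0,\Omega)$, and (7) transfers this limit to $\hat e$.

For positive definiteness, let $\dot P_e$ be the derivative of the law of $X$ in direction $e$. By Fubini's theorem, $\int\iota\,d\dot P_e=(\dot C^*\dot C)^{-1}\dot C^*\dot Ce=e$. The signed measure $\dot P_e$ has total mass zero and is absolutely continuous with respect to the law of $X$. If $a^\top\iota(X)$ is almost surely constant, then $a^\top e=0$ for all $e$, and so $a=0$. ∎

### C.4 Proof of Proposition 1

Let $\|\cdot\|_n$ be the norm of $L^2(\hat G_n)$. Then $T^{1/2}(\theta)$ is within $1/(2n)$ of $\|\hat G_n-\hat G_{B,\theta,\hat\sigma}\|_n$. Moreover $G_{\theta,\sigma}\to G_{\theta,\sigma_0}$ as $\sigma\to\sigma_0$, uniformly in $\theta$ and in the argument. Lemma 5(a) therefore gives $\|G_{\tilde\theta,\sigma_0}-G_0\|_n\to0$ in probability.

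If a cdf differs from $G_0$ by $2\delta$ at some point, monotonicity forces a difference of at least $\delta$ on an interval of $G_0$-mass $\delta$. The convergence is thus uniform, and $\tilde\theta\to\theta_0$ in probability.

For random $e=o_p(1)$, Lemma 5(b) and differentiability of $G_{\theta,\sigma}$ give, uniformly,
$$\hat G_n-\hat G_{B,\theta_0+e,\hat\sigma}=N_n-\dot G^\top e+o_p(\delta_n+|e|),$$
where $N_n=O_p(\delta_n)$ is now the term in braces in the proposition. Also $I_n=\int\dot G\dot G^\top d\hat G_n\to I$. Comparison with $\theta_0$ gives $\tilde\theta-\theta_0=O_p(\delta_n)$. The argument of (7), in the norm $\|\cdot\|_n$, then gives
$$\tilde\theta-\theta_0=I_n^{-1}\int\dot G\,N_n\,d\hat G_n+o_p(\delta_n).$$

The process $N_n/\delta_n$ is asymptotically tight in the uniform norm. With high probability, it is therefore close to one of finitely many bounded functions. The law of large numbers lets us replace $\hat G_n$ by $G_0$ in the integral, which proves the expansion. Normality follows from the central limit theorem. The families of Table 1 are checked in Appendix D.2. ∎

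## Appendix D. Verification for the parametric families

### D.1 The Matérn correlation

In the parametrisation of DGO, the Matérn correlation at distance $h$ is
$$\rho(h)=\int_0^\infty e^{-h^2w}p(w)\,dw,\qquad p(w)=\frac{b^\eta}{\Gamma(\eta)}w^{-\eta-1}e^{-b/w},\quad b=\eta/\varphi^2 .$$
Let $D$ be continuous and integrable, with at most two sign changes. Suppose that $\int(1-e^{-yw})D(w)\,dw$ vanishes at three positive values of $y$. It also vanishes at $y=0$, so by Rolle's theorem $\int e^{-yw}wD(w)\,dw$ has three positive zeros. The Laplace transform of a nonzero function has no more zeros than the function has sign changes (Pólya and Szegő, 1976, Part V, Chapter 1). Hence $D=0$.

Fix three distinct intersite distances $h_1,h_2,h_3$. Consider the map from $(b,\eta)$ to the two ratios $\{1-\rho(h_j)\}/\{1-\rho(h_1)\}$, $j=2,3$.

- If two parameter values, with densities $p$ and $\tilde p$, have the same image, the argument above applies to $D=p-c\tilde p$ for some $c>0$.
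- If the derivative vanishes in some direction, it applies to $D=\dot p-cp$ for some real $c$.

In both cases $D$ has the sign of a function $c_0+c_1\log w+c_2/w$, which changes sign at most twice. Thus $D=0$, so the map and its derivative are injective. By the inverse function theorem, its inverse is continuous.

Consequently $\Lambda_k\to\Lambda$ implies $(\varphi_k,\eta_k)\to(\varphi,\eta)$, and $\dot\Lambda=0$ implies $\dot\varphi=\dot\eta=0$.

### D.2 The mixing laws

Condition (A1) follows by differentiating the exponential, gamma and generalized Pareto densities. For the last of these with $\gamma<0$, the derivative has order $(1+\gamma r)^{-1/\gamma-2}$ near the endpoint. It is locally uniformly integrable when $\gamma>-1$.

By Section D.1 and Theorem 1, condition (A2) reduces to showing that
$$(\alpha_k+\beta_kS_k,\ \beta_kR_k)\Rightarrow(S,R)\tag{8}$$
forces the mixing parameters to converge.

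For (A3), Section D.1 lets us take $\dot\Sigma=0$ in (1). Using the cutoffs $\zeta_N$, identity (1) extends to bounded smooth $\psi$ for which $(\alpha+\beta x)\cdot\nabla\psi$ is bounded. Take $\psi=\{(x_1-x_2)^2+\delta\}^{i/2}$ and let $\delta\to0$. Since $\mathbb E|W_1-W_2|^i\ne0$,
$$\frac d{d\varepsilon}\mathbb E_\varepsilon R^i=i\beta\,\mathbb ER^i .\tag{9}$$

**Scale mixtures.** SM1 has no mixing parameter. For the others, (8) implies that $|\mathbb ER_k^i|^2\to|\mathbb ER^i|^2$, and (9) implies that $|\mathbb ER^i|^2$ has zero derivative. It suffices to show that this quantity is strictly monotone in the parameter, with nonzero derivative.

The function
$$\Pi_t(k)=\Big|\frac{\Gamma(k+it)}{\Gamma(k)}\Big|^2=\prod_{j\ge0}\Big\{1+\frac{t^2}{(k+j)^2}\Big\}^{-1}$$
has a positive derivative in $k$. For SM2, SM3 and SM4, the value of $|\mathbb ER^i|^2$ is respectively $\Pi_{1/2}(\nu)$, $\Pi_{1/2}(\nu/2)$ and $\Pi_{1/2}(1)\Pi_1(1/\gamma)$.

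In SM5, $R$ is an exponential variable divided by a gamma variable when $\gamma>0$, and a rescaled beta variable when $\gamma<0$. Hence
$$\frac{|\mathbb ER^i|^2}{\Pi_1(1)}=\begin{cases}\Pi_1(1/\gamma),&\gamma>0,\\ 1,&\gamma=0,\\ 1/\Pi_1(1-1/\gamma),&\gamma<0.\end{cases}$$
The derivative is negative for $\gamma\ne0$. It equals $-1$ at $\gamma=0$, because $\log\Pi_1(k)=-1/k+O(k^{-2})$.

**Families with a random location.** Here the law of $R$ is fixed and $\mathbb ER^i\ne0$. Thus $\beta_k\to1$ in (8) and $\beta=0$ in (9). Put $b_j=1/\lambda_j$, with $b_2=0$ in LM1 and LSM1. Then
$$\mathbb Ee^{ipS}=(1-ib_1p)^{-1}(1+ib_2p)^{-1}.$$

Taking moduli of characteristic functions in (8) shows that the $b_{jk}$ are bounded, and then so are the $\alpha_k$. At any limit point, comparing the poles in $p$ identifies $b_1$ and $b_2$. This proves (A2).

Taking $\psi=e^{ipx_1}$ in (1) gives
$$\frac{\dot b_1}{1-ib_1p}-\frac{\dot b_2}{1+ib_2p}=\alpha\qquad\text{for all }p\ne0 .$$
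Hence $\dot b_1=\dot b_2=0$, which proves (A3) and completes the proof of Corollary 2.

**The conditions of Proposition 1.** For the scale mixtures, $\mathbb E|\bar X|^i$ is a fixed nonzero multiple of $\mathbb ER^i$. For the other families, $\mathbb Ee^{ip\bar X}$ is $\mathbb Ee^{ipS}$ times a fixed positive function. The same computations show that $G_{\theta_k,\sigma_0}\to G_0$ implies $\theta_k\to\theta_0$, and that $e^\top\dot G\equiv0$ implies $e=0$. Since $\dot G$ is continuous and $G_0$ has full support, $I$ is invertible. ∎
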